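\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Counting the Equilibrium Clusters of the Particle-Evolving Method via Meromorphic Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibrium Clusters of the Particle-Evolving Method}
\institute{}
\maketitle

\begin{abstract}
The particle-evolving method of Liu, Sun and Zha approximates an optimal transport plan by $N$ particles. They interact through a Gaussian kernel of bandwidth $\tau$, and the marginal constraints carry a penalty $\Lambda$. We ask how many particles can remain distinct at equilibrium. For Gaussian mixtures on the line, every equilibrium is discrete unless the two mixtures satisfy an affine coincidence, and the number of clusters in the bulk is bounded independently of $N$. A related singularity theorem holds in the plane. We also construct equilibria that converge to the optimal plan. On the line they have $(\sqrt{\log\Lambda}/\tau)^{1+o(1)}$ clusters in each large window when $\tau^2\log\Lambda\to\infty$ and the limiting plan is not affine. The upper bound is an almost linear B\'ezout estimate for the graphs of two meromorphic functions.
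\end{abstract}

\section{Introduction}

The optimal transport problem of Monge and Kantorovich asks for the cheapest coupling of two probability measures $\mu,\nu$ on $\R^d$. For the quadratic cost it reads
\begin{equation}\label{OT}
W_2^2(\mu,\nu)=\min\Big\{\int|x-y|^2\,d\gamma\ \Big|\ \gamma\in\mathcal P(\R^d\times\R^d),\ \gamma_1=\mu,\ \gamma_2=\nu\Big\}.
\end{equation}
Here $\gamma_1,\gamma_2$ are the marginals of $\gamma$. For densities with finite second moments the minimizer $\gamma_{OT}$ is unique \cite{brenier}.

Several recent methods compute couplings by moving particles. Liu, Sun and Zha \cite{LSZ} replace the constraints in \eqref{OT} by Kullback--Leibler penalties, which gives an Entropy Transport problem \cite{LMS}. They follow its Wasserstein gradient flow, using kernel estimates of the two marginal densities. Craig, Elamvazhuthi and Lee \cite{CEL} prove $\Gamma$-convergence of a related blob method, and dynamics that preserve the marginals exactly are studied in \cite{CLP,SMG}. The output of \cite{LSZ} is read as a sample of size $N$ from a continuous plan. But how many of the $N$ particles are still distinct once the system is at rest?

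In this paper we show that on the line, apart from an affine exceptional case, this number is limited by the bandwidth and the penalty, however large $N$ is. A diffuse equilibrium would produce two meromorphic maps that are inverse to each other, and such maps are very rigid.

Discreteness caused by an analytic kernel is known for channel capacity \cite{smith} and aggregation equations \cite{FR}. Jensen's formula bounds the number of atoms of mixture estimators \cite{PW} and of stationary points of a weighted kernel discrepancy \cite{LKS}. We borrow the idea of counting complex zeros from these works. Our situation differs in two ways. First, analyticity alone does not force discreteness here: for small bandwidth, each marginal equation without the cost term has a smooth equilibrium. Second, the clusters are the intersections of two transcendental curves in $\C^2$, and in general the number of such points cannot be bounded by growth \cite{CS}. The B\'ezout theorems of \cite{BPPSS} use a coarse count, which can merge the nearly tangential intersections that we have to count. For certain polynomial equations, complex dynamics improves the quadratic B\'ezout bound to a linear one \cite{KS}. We obtain a similar gain by potential theory.

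Our main contribution is the growth law of the number of clusters, with matching exponents in the upper and lower bounds (Theorem \ref{sharp}). We also prove a rigidity theorem in dimensions one and two, and a bound that covers unstable equilibria and arbitrarily small bandwidths. All results concern the full-batch kernel system of \cite{LSZ}, and none uses an energy for that system.

Section 2 defines the equilibria. Section 3 states the rigidity theorem and Section 4 the counting theorems. Section 5 applies them to the test cases of \cite{LSZ}. The proofs are in the appendices.

\section{Equilibria of the Particle-Evolving Method}

\subsection{The particle system}
Throughout, the densities $\varrho_1,\varrho_2$ of $\mu,\nu$ are finite mixtures of distinct nondegenerate Gaussians. Let $K$ be the density of $\mathcal N(0,\tau^2I)$. For a plan $\gamma$ we put $F_j=K*\gamma_j$ and
\begin{equation*}
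\Phi_\gamma(x,y)=|x-y|^2+\Lambda\log\frac{F_1(x)}{\varrho_1(x)}+\Lambda\log\frac{F_2(y)}{\varrho_2(y)}.
\end{equation*}
In \cite[Section 4.1]{LSZ} each particle $(X_i,Y_i)$ has velocity $-\nabla\Phi_\gamma$, where $\gamma$ is the empirical measure. Equivalently,
\begin{equation}\label{system}
\dot X_i=2\big(Y_i-T(X_i)\big),\qquad \dot Y_i=2\big(X_i-S(Y_i)\big),
\end{equation}
where
\begin{equation}\label{TS}
T=\mathrm{id}+\alpha\nabla\log\frac{F_1}{\varrho_1},\qquad S=\mathrm{id}+\alpha\nabla\log\frac{F_2}{\varrho_2},\qquad\alpha=\frac\Lambda2 .
\end{equation}

\begin{definition}
A plan $\gamma$ is an \textbf{equilibrium} if $y=T(x)$ and $x=S(y)$ on $\supp\gamma$. It is a \textbf{Nash equilibrium} if it has finite second moments and every point of its support is a global minimizer of $\Phi_\gamma$.
\end{definition}
The first notion covers the rest points of \eqref{system} for every $N$, and those of the mean-field system. The second is a mean-field notion, which says that no particle would gain by jumping elsewhere.

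\subsection{Nash equilibria and the optimal plan}
Nash equilibria do approximate the solution of \eqref{OT}.

\begin{theorem}[Existence and consistency]\label{exist}
A Nash equilibrium exists for all $d\ge1$ and $\Lambda,\tau>0$. Every sequence of Nash equilibria with $\Lambda\to\infty$ and $\tau\to0$ converges weakly to $\gamma_{OT}$.
\end{theorem}
The proof is given in Appendix \ref{A1}.

\section{Rigidity of Diffuse Equilibria}

We call an equilibrium \textbf{affine} if $T$ and $S$ are mutually inverse affine maps.

\begin{theorem}[Rigidity]\label{rigid}
Let $\gamma$ be an equilibrium that is not affine.
\begin{enumerate}
\item If $d=1$, then $\supp\gamma$ has finitely many points in each bounded set.
\item If $d=2$ and some point of $\supp\gamma$ is a local minimizer of $\Phi_\gamma$, then each marginal is carried by a proper real-analytic subset of $\R^2$.
\end{enumerate}
\end{theorem}
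In contrast, the minimizer of the Entropy Transport functional has finite Kullback--Leibler penalties, so its marginals have densities. Affine equilibria require a coincidence between the two targets.

\begin{proposition}\label{components}
If $\varrho_1$ and $\varrho_2$ have different numbers of components, there is no affine equilibrium for any $\Lambda$ and $\tau$.
\end{proposition}

For $d=1$, let $M_R(\gamma)$ be the number of points of $\supp\gamma$ in the window $[-R,R]^2$. We call these points clusters.

\begin{corollary}\label{indep}
Let $d=1$ and fix $\Lambda,\tau$ for which there is no affine equilibrium. For each $R$, the numbers $M_R(\gamma)$ are bounded over all equilibria with $\gamma([-R,R]^2)\ge\frac12$. In particular, the bound does not depend on $N$.
\end{corollary}
These three statements are proved in Appendices \ref{A2} and \ref{A3}.

\section{The Number of Clusters}

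In this section $d=1$, and $\gamma^k$ is an equilibrium with parameters $\Lambda_k,\tau_k$.

\subsection{A bound for arbitrary equilibria}
\begin{theorem}\label{quad}
Suppose that $\Lambda_k\to\infty$, that $\tau_k$ is bounded, and that $\gamma^k$ converges weakly to a probability measure that is not carried by a line. Then for every $R$,
\[
M_R(\gamma^k)=O\big((\tau_k^{-2}+\log\Lambda_k)^2\big).
\]
\end{theorem}

\subsection{The growth law for Nash equilibria}
Let $\sigma^2$ be the smallest variance of a component of $\varrho_1$ or $\varrho_2$. For $0\le\tau<\sigma$, let $\mu_\tau,\nu_\tau$ be the mixtures obtained by subtracting $\tau^2$ from every variance. Thus $K*\mu_\tau=\varrho_1$ and $K*\nu_\tau=\varrho_2$.

\begin{theorem}[Growth law]\label{sharp}
Let $\gamma^k$ be Nash equilibria with $\tau_k\to\tau_*\in[0,\sigma)$ and $\tau_k^2\log\Lambda_k\to\infty$. Then $\gamma^k$ converges weakly to the optimal plan $\gamma^*$ between $\mu_{\tau_*}$ and $\nu_{\tau_*}$. If $\gamma^*$ is not carried by a line, then for every sufficiently large $R$ there are $c,C>0$ such that, for all large $k$,
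\[
c\,\omega_k\le M_R(\gamma^k)\le C\,\omega_k(\log\omega_k)^3,\qquad\omega_k=\frac{\sqrt{\log\Lambda_k}}{\tau_k}.
\]
\end{theorem}
Both theorems are proved in Appendix \ref{B}.

\begin{remark}
At a fixed bandwidth there are $(\log\Lambda)^{1/2+o(1)}$ clusters. Resolving the plan by $m$ distinct points in a window therefore takes a penalty $\Lambda=\exp(m^{2+o(1)})$.
\end{remark}

\section{Examples}
We take the targets from the experiments of \cite{LSZ}, with the cost $|x-y|^2$.

\smallskip\noindent{\bf 1D Gaussian} Let $\mu=\mathcal N(-4,1)$, $\nu=\mathcal N(6,1)$ and $\tau<1$, and put $b=10\Lambda/(\Lambda+4)$. By \eqref{TS}, the law of $(X,X+b)$ with $X\sim\mathcal N(-4+2b/\Lambda,\,1-\tau^2)$ is a diffuse affine equilibrium. So this test case is exceptional. For the Gaussian problem without a kernel, see \cite{YZ}.

\smallskip\noindent{\bf 1D Gaussian Mixture} Let $\varrho_1\propto e^{-x^2/2}\cosh x$, $\varrho_2\propto e^{-y^2/2}\cosh2y$ and $\Lambda=60$. Suppose there is an affine equilibrium with slope $T'=a$. By \eqref{TS}, $F_j$ has two components of variance $1/p_j$, where $p_1=1+(1-a)/30$ and $p_2=1+(1-1/a)/30$. Their centres are $2/p_1$ apart for $j=1$ and $4/p_2$ apart for $j=2$. Since $\gamma_2=T_\#\gamma_1$,
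\[
|a|\,p_2=2p_1,\qquad a^2(1/p_1-\tau^2)=1/p_2-\tau^2\ge0.
\]
The first equation gives $a=21/11$ or $a=-61/29$. The former is impossible, because then $a>1$ and $p_1<p_2$. The latter forces $\tau^2=0.8925\ldots$ For every other bandwidth, all equilibria are discrete.

\smallskip\noindent{\bf Synthetic 2D Data} A smoothed image is a mixture with one component for each nonzero pixel. If two images have different numbers of such pixels, then every Nash equilibrium has singular marginals.

\section{Conclusion}
On the line, and outside the affine case, the equilibria of the particle-evolving method approximate the optimal plan by clusters whose number is limited by $\Lambda$ and $\tau$. For Nash equilibria with $\tau^2\log\Lambda\to\infty$ we have determined this number up to a factor $(\log\omega)^3$.

Our results describe rest points. We do not prove that trajectories of \eqref{system} converge, and we do not estimate how long the clusters take to form or treat random batches. Rigidity for $d\ge3$ and the growth law for bounded $\tau^2\log\Lambda$ also remain open.

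\newpage
\appendix
\section{Appendix A}
This appendix proves the results of Sections 2 and 3.

\subsection{Existence and consistency}\label{A1}
\begin{proof}[of Theorem \ref{exist}]
Let $\mathcal B_L$ be the closed ball of radius $L$ in $\R^{2d}$. The function $\Phi_\gamma(x,y)$ is jointly continuous on $\mathcal P(\mathcal B_L)\times\mathcal B_L$. Hence $\gamma\mapsto\mathcal P(\operatorname{argmin}_{\mathcal B_L}\Phi_\gamma)$ has a closed graph and nonempty convex values in the compact convex set $\mathcal P(\mathcal B_L)$. Such a correspondence has a fixed point $\gamma$ \cite{glicksberg}.

Let $m_L=\gamma_{OT}(\mathcal B_L)$, and let $\pi$ be the normalized restriction of $\gamma_{OT}$ to $\mathcal B_L$. Since $\pi_j\le\varrho_j/m_L$, Jensen's inequality gives
\[
\int\Phi_\gamma\,d\gamma\le\int\Phi_\gamma\,d\pi\le W_2^2(\mu,\nu)/m_L-2\Lambda\log m_L .
\]
Write $K=K_0*K_0$ with $K_0$ a centred Gaussian, and put $f_j=K_0*\gamma_j$. As in \cite{CCP}, Jensen's inequality gives $\int\log F_j\,d\gamma_j\ge\int f_j\log f_j$. The Hessian of $V_j=-\log\varrho_j$ is bounded above, so $K_0*V_j\le V_j+C\tau^2$. Therefore
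\begin{equation}\label{KL}
\sum_{j=1,2}D_{\rm KL}(f_j\|\varrho_j)\le\frac{W_2^2(\mu,\nu)}{\Lambda m_L}-2\log m_L+C\tau^2 .
\end{equation}
As $\varrho_j$ has Gaussian tails, \eqref{KL} bounds the second moments of $\gamma$. Along a sequence $L\to\infty$ the fixed points converge weakly, and their potentials converge locally uniformly. The limit is a Nash equilibrium.

The same computation gives \eqref{KL} with $m_L=1$ for every Nash equilibrium. So the marginals tend to $\mu,\nu$ when $\Lambda\to\infty$ and $\tau\to0$. The supports are cyclically monotone, because $\Phi_\gamma-|x-y|^2$ is a function of $x$ plus a function of $y$. This property passes to weak limits and implies optimality \cite[Chapter 5]{villani}. \qed
\end{proof}

\subsection{Rigidity}\label{A2}
The functions $F_j,\varrho_j$ extend to entire functions of order at most two on $\C^d$, positive on $\R^d$. We write
\begin{equation}\label{PQ}
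T=\frac{P_1}{Q_1},\quad S=\frac{P_2}{Q_2},\qquad Q_j=F_j\varrho_j,\quad P_j=zQ_j+\alpha(\varrho_j\nabla F_j-F_j\nabla\varrho_j).
\end{equation}

\begin{proof}[of Theorem \ref{rigid}]
The marginals are carried by the real-analytic sets $\{S\circ T=\mathrm{id}\}$ and $\{T\circ S=\mathrm{id}\}$. If both sets are proper, the conclusions follow. Suppose instead that $S\circ T=\mathrm{id}$ on $\R^d$; the other case is symmetric. Then $T\circ S=\mathrm{id}$ on the open set $T(\R^d)$, hence everywhere. So $T$ and $S$ are inverse diffeomorphisms of $\R^d$, and we must show that $T$ is affine.

We have $T=\alpha\nabla\Theta/\Theta$ with $\Theta=e^{z\cdot z/\Lambda}F_1/\varrho_1$. Let $Z$ be the support of the divisor of $\Theta$. It has no real points. By analytic continuation,
\begin{equation}\label{ident}
Q_2(T(z))\,z=P_2(T(z))\qquad\text{on }\C^d\setminus Z.
\end{equation}
In particular, $z$ is real whenever $T(z)$ is real.

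If $d=1$, then \eqref{ident} shows that $T$ takes each value outside a discrete set at most once. Being an open map, $T$ is injective, so it is a M\"obius map. It is real and has no real pole, so it is affine. Now let $d=2$ and write $T=(T^1,T^2)$.

\emph{Step 1: $Z$ is a union of complex lines.} Near a smooth point of $Z$, write $\Theta=\phi^ne^w$ with $n\ne0$ and, say, $\partial_1\phi\neq0$. The map $\Psi=(1/T^1,\,T^2/T^1)$ is holomorphic there. Its first component is $\phi$ times a nonvanishing function, and its second equals $\partial_2\phi/\partial_1\phi$ on $Z$.

If this piece of $Z$ is not part of a line, then $\Psi$ is locally biholomorphic at one of its points. By \eqref{ident}, $S(t,t\theta)=\Psi^{-1}(1/t,\theta)$ for large $|t|$ and all $\theta$ in some disc. For these $\theta$, each component $S^j(t,t\theta)$ is meromorphic in $t\in\C$ and bounded near infinity, hence rational. For infinitely many $\theta$ its degree is at most a fixed number $m$.

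The Taylor coefficients of $S^j(t,t\theta)$ at $t=0$ are polynomials in $\theta$. Thus $q(t)S^j(t,t\theta)=p(t)$, with $\deg p,\deg q\le m$, is a linear system for the coefficients of $p,q$ with entries in $\C[\theta]$. Its maximal minors vanish for infinitely many $\theta$, hence identically. It follows that $S^j(t,t\theta)=p(t,\theta)/q(t,\theta)$ for two polynomials. Boundedness for $\theta$ in a disc gives $\deg_tp\le\deg_tq$. So $S(t,t\theta)$ stays bounded as $t\to\infty$ for some real $\theta$. This is impossible for a homeomorphism of $\R^2$.

\emph{Step 2: the component of $T$ along each line is constant.} A complex line in $\C^2$ without real points has a real normal direction. After a real rotation, a given line of $Z$ is therefore $\{z_1=b\}$ with $b\notin\R$. Write $\Theta=(z_1-b)^n\Theta_0$, where $n$ is the multiplicity of the line. The restriction of $T^2$ to the line is the meromorphic function $h(z_2)=\alpha\,\partial_2\log\Theta_0(b,z_2)$.

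If $h$ is not constant, it is real at uncountably many points by Picard's theorem. Choose one at which $h'\ne0$ and no other line of $Z$ passes. There $(1/T^1,T^2)$ is locally biholomorphic and has a real value. Hence $T$ is real at nearby non-real points of $\C^2\setminus Z$, a contradiction.

\emph{Step 3: conclusion.} Suppose that $l\ge2$ lines of $Z$, with multiplicities $n_1,\dots,n_l$, pass through a point. By Step 2 the function $h$ of each line has no pole, so $\sum_{j\ne i}n_j=0$ for every $i$. This forces all $n_i=0$, which is absurd. So the lines are parallel, and we may assume that they have the form $\{z_1=b\}$.

Then $\Theta(z_1,z_2)/\Theta(z_1,0)$ is entire, has no zeros, and is a quotient of entire functions of order at most two. By Hadamard's theorem on each line through the origin, its logarithm is a polynomial of degree at most two. Thus $\partial_2T^2$ is constant. If $Z\ne\emptyset$, this constant is $h'=0$, so the invertible symmetric matrix $DT$ is indefinite on all of $\R^2$. But $2DT=D_x^2\Phi_\gamma\ge0$ at a local minimizer. Hence $Z=\emptyset$. Hadamard's theorem now applies to $\Theta$ itself, and $T$ is affine. \qed
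\end{proof}

\subsection{Consequences of rigidity}\label{A3}
\begin{proof}[of Proposition \ref{components}]
Let $\varrho_j$ have $n_j$ components. At an affine equilibrium $F_j=\varrho_je^{q_j}$, where $q_j$ is a polynomial of degree at most two. Each term of this sum is positive and integrable, so $F_j$ is a mixture of exactly $n_j$ distinct Gaussians. Hence $\hat\gamma_j=\hat F_j/\hat K$ is a combination of exactly $n_j$ functions $e^q$, with distinct polynomials $q$ vanishing at $0$. Such functions are linearly independent. An invertible affine push-forward preserves their number, so $n_1=n_2$. \qed
\end{proof}

\begin{proof}[of Corollary \ref{indep}]
Suppose that $M_R(\gamma^k)\to\infty$. Along a subsequence, the marginals converge vaguely to measures $\gamma_j$ of mass at least $\frac12$. Then $F_j^k\to K*\gamma_j$ locally uniformly on $\C$. So the maps $T_k,S_k$ converge to maps $T,S$, uniformly on a complex neighbourhood of each compact real interval.

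From $\gamma^k=(\mathrm{id},T_k)_\#\gamma_1^k=(S_k,\mathrm{id})_\#\gamma_2^k$ we get $(\mathrm{id},T)_\#\gamma_1=(S,\mathrm{id})_\#\gamma_2$. Normalizing this measure does not change \eqref{TS}, so we obtain an equilibrium with maps $T,S$. The number of zeros of $S_k\circ T_k-\mathrm{id}$ in $[-R,R]$ is unbounded, so $S\circ T=\mathrm{id}$ by Hurwitz's theorem. By the proof of Theorem \ref{rigid}, this equilibrium is affine, a contradiction. \qed
\end{proof}

\section{Appendix B}\label{B}
This appendix proves Theorems \ref{quad} and \ref{sharp}. We drop the index $k$ and take $k$ large. Constants may depend on the sequence and on $R$, but not on $k$. We write $D(z,\delta)$ for an open disc.

We may enlarge $R\ge1$ so that the open window contains three non-collinear support points of the limit plan. Then there is $\varepsilon>0$ such that no line passes within $\varepsilon$ of all the clusters $(x_i,y_i)$, $i=1,\dots,M$. In particular $\gamma$ is not affine, and $M$ is finite. The $x_i$ are distinct zeros of
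\[
g=S\circ T-\mathrm{id}\qquad\text{and}\qquad f=P_2\circ T-z\,Q_2\circ T=(Q_2\circ T)\,g .
\]
Both proofs use a number $H=H_k\to\infty$ that plays the role of a degree:
\begin{equation}\label{degree}
|P_j|,|Q_j|\le e^{CH}\ \text{on each fixed disc},\qquad Q_j\ge e^{-CH}\ \text{on each fixed real interval}.
\end{equation}
We use standard potential theory \cite{ransford}. If $\phi$ is holomorphic with zeros $z_i$ on a bounded open set with Green's function $G$, then
\begin{equation}\label{lind}
\sum_iG(z,z_i)\le\log\sup|\phi|-\log|\phi(z)| .
\end{equation}
We refer to the resulting bound on the number of zeros in a compact set as Jensen's bound.

\subsection{A barrier function}\label{B1}
\begin{lemma}\label{circles}
Assume \eqref{degree}, $\Lambda\to\infty$ and $M/H\to\infty$. Put $r=\max(2R,12R^2/\varepsilon)$ and $L=150r$. For large $k$, each of $|T|$ and $|S|$ exceeds $2L$ somewhere on every circle $|z|=s$ with $r\le s\le2r$.
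\end{lemma}
\begin{proof}
Otherwise, by symmetry, $|T|\le2L$ on such a circle along a subsequence. On that circle $m=F_1/\varrho_1$ satisfies $|m'/m|\le3L/\alpha$, so $m/m(s)=1+O(1/\alpha)$. Hence the entire function $J=\alpha(F_1/m(s)-\varrho_1)$ is uniformly bounded on the circle, and so on $D(0,r)$. Passing to a subsequence, $J\to J_*$ locally uniformly, and
\[
T=z+\frac{J'\varrho_1-J\varrho_1'}{\varrho_1(\varrho_1+J/\alpha)}\ \longrightarrow\ T_*=z+\Big(\frac{J_*}{\varrho_1}\Big)'
\]
locally uniformly on $D'=D(0,r)\setminus\{\varrho_1=0\}$.

Suppose that $T_*$ is not constant and that $T_*(z_*)=b\in\R$ at a non-real point $z_*\in D'$. By Hurwitz's theorem, $T(z_k)=b$ for some $z_k\to z_*$. Fix a domain, relatively compact in $D'$, that contains $z_*$ and $[-R,R]$. On it $|f|\le e^{CH}$, so \eqref{lind} gives $|f(z_k)|\le e^{CH-cM}$. On the other hand $S(b)$ is real, so
\[
|f(z_k)|=Q_2(b)\,|S(b)-z_k|\ge e^{-CH}|\im z_k| .
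\]
This contradicts $M/H\to\infty$.

So either $T_*$ is constant, or $\im T_*$ has one sign on the upper half of $D'$. In both cases $T_*$ has no poles, and $T_*=\sum b_nz^n$ on $D(0,r)$ with real $b_n$. We now use the argument of Rogosinski \cite{rogosinski}. For $n\ge1$ and $t<r$,
\[
b_nt^n=\frac2\pi\int_0^\pi\im T_*(te^{i\theta})\sin n\theta\,d\theta .
\]
Since $|\sin n\theta|\le n\sin\theta$, we get $|b_n|\le n|b_1|r^{1-n}$. Thus $|T_*(x)-b_0-b_1x|\le6|b_1|R^2/r$ on $[-R,R]$. All clusters then lie within $6R^2/r+o(1)<\varepsilon$ of a line, a contradiction. \qed
\end{proof}

If either upper bound fails, then $M/H\to\infty$ along the offending subsequence. So in proving them we may assume the conclusion of Lemma \ref{circles}.

For $s\in[r,2r]$, choose points $a_1(s),a_2(s)$ of modulus $s$ with $|T(a_1)|>2L$ and $|S(a_2)|>2L$. By compactness, we can let them run through finitely many closed radial segments on which these inequalities hold. Let $\langle\cdot\rangle$ be the average over $s$, and put
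\[
u_j(z)=\langle\log|z-a_j|\rangle,\qquad\psi=u_1+u_2\circ T-\log(9r^2),\qquad\Omega=\{|z|<L,\ |T(z)|<L\}.
\]
Since $|z-a_j(s)|\ge\big||z|-s\big|$, we have $u_j\ge\log(r/2e)$ everywhere. Also $u_j\le\log3r$ for $|z|\le r$, and $u_j\ge\log148r$ for $|z|=L$. As $74>9e^2$, this gives
\begin{equation}\label{barrier}
\psi(x_i)\le0,\qquad\psi>1\ \text{on }\partial\Omega,\qquad\psi\ge-C\ \text{on }\Omega .
\end{equation}

\subsection{The quadratic bound}
\begin{proof}[of Theorem \ref{quad}]
We have $|F_j(z)|\le\tau^{-1}e^{|z|^2/2\tau^2}$. By tightness, $F_j\ge e^{-C/\tau^2}$ on each fixed real interval. So \eqref{degree} holds with $H=\tau^{-2}+\log\Lambda$.

Let $G$ be the Green's function of $\Omega$. Apply the Poisson--Jensen formula at $x_i$ to $(z-a_1)(T(z)-a_2)$ and average over $s$. Since $a_1\notin\overline\Omega$, \eqref{barrier} gives, after summing over $i$,
\[
M\le\Big\langle\sum_{z\in\Omega:\ T(z)=a_2}\ \sum_{i=1}^MG(z,x_i)\Big\rangle .
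\]
The outer sum has $O(H)$ terms, counted with multiplicity. This is Jensen's bound for $P_1-a_2Q_1$, whose modulus at $x_1$ is $Q_1(x_1)|y_1-a_2|\ge e^{-CH}$. At each of these points $|S(a_2)-z|\ge L$, so $|f(z)|\ge|Q_2(a_2)|$. By \eqref{lind}, the inner sum is at most $CH-\log|Q_2(a_2)|$.

It remains to show that $\langle\log|Q_2(a_2)|\rangle\ge-CH$. Write $Q_2=\tilde Q\prod(z-z_l)$, where the $z_l$ are the $O(H)$ zeros in $D(0,L)$. The maximum principle on $D(0,2L)$ gives $|\tilde Q|\le e^{CH}$ there, and $|\tilde Q(0)|\ge e^{-CH}$. By Harnack's inequality, $|\tilde Q|\ge e^{-CH}$ for $|z|\le2r$. Each linear factor contributes $u_2(z_l)\ge-C$ to the average. Hence $M\le CH^2$. \qed
\end{proof}

\subsection{Estimates for Nash equilibria and the lower bound}
From now on we assume the hypotheses of Theorem \ref{sharp}. They imply $\tau^{-2}\le\omega=o(\log\Lambda)$. We treat the first marginal; the second is symmetric.

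By \eqref{KL} the second moments are bounded, so there is a support point $(x_0,y_0)$ in a fixed ball. Put
\[
\kappa=F_1(x_0)/\varrho_1(x_0)\le C/\tau,\qquad\lambda=\gamma_1-\kappa\mu_\tau,\qquad E=K*\lambda=F_1-\kappa\varrho_1 .
\]
From $\Phi_\gamma(x,y_0)\ge\Phi_\gamma(x_0,y_0)$ we get $F_1(x)\ge\kappa\varrho_1(x)e^{-|x-y_0|^2/\Lambda}$. So $E\ge-C\kappa/\Lambda$ on $\R$. For $(x,y)\in\supp\gamma$, the inequality $\Phi_\gamma(x,y)\le\Phi_\gamma(x_0,y)$ gives $E(x)\le F_1(x)|x_0-y|^2/\Lambda$. So $\int E\,d\gamma_1\le C/(\tau\Lambda)$. Expressing $\int E\,d\lambda$ by the Fourier transform, we obtain
\begin{equation}\label{energy}
\frac1{2\pi}\int e^{-\tau^2\xi^2/2}|\hat\lambda(\xi)|^2\,d\xi+\kappa\int|E|\,d\mu_\tau=\int E\,d\gamma_1+2\kappa\int E_-\,d\mu_\tau\le\frac C{\tau^2\Lambda}.
\end{equation}
Thus $\hat\lambda\to0$ in $L^2_{\rm loc}$. Together with tightness, this gives $\kappa\to1$ and $\gamma_1\to\mu_{\tau_*}$. The supports are monotone, so $\gamma\to\gamma^*$.

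\begin{proof}[of the lower bound in Theorem \ref{sharp}]
We use a band-limited minorant, as in classical quadrature theory. Let $\theta(x)=(1-x^2/A^2)\,x^{-4}\sin^4(x/4)$, with $A$ so large that $\int\theta>0$. Its spectrum lies in $[-1,1]$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\[
\Big|\int\omega\,\theta(\omega(x-b))\,d\lambda(x)\Big|\le C\,\omega^{1/2}\tau^{-1}\Lambda^{-1/4}\to0 .
\]
For $b\in[-R,R]$, the same integral against $\kappa\mu_\tau$ is bounded below by a positive constant. Since $\theta\le0$ outside $[-A,A]$, the measure $\gamma_1$ has mass within $A/\omega$ of every such $b$. Two clusters have abscissae a fixed distance apart. By monotonicity, all support points between them lie in the window. Hence $M\ge c\,\omega$. \qed
\end{proof}

\begin{lemma}\label{growth}
Condition \eqref{degree} holds with $H=\omega$. On each fixed compact subset of $\{\varrho_1\ne0\}\subset\C$, the map $T$ is holomorphic and $|T|\le e^{CH}$. On $[-R,R]$ we have $|T|\le CH^3$. The same holds for $S$ and $\varrho_2$.
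\end{lemma}
\begin{proof}
The density of $\mu_\tau$ is at least $ce^{-ax^2}$ for a fixed $a>0$. Let $\tilde E(z)=E(z)e^{-az^2}$. Its $L^1$ norm on $\R$ is at most $C\omega/\Lambda$, by \eqref{energy}. Since $E=K*\lambda$, its $L^1$ norm on $\R+it$ is at most $Ce^{Ct^2/\tau^2}$. Shifting the contour, we bound its Fourier transform by
\[
C\min\big(\omega/\Lambda,\ e^{-c\tau^2\xi^2}\big).
\]
Split the inversion integral at $|\xi|=2\omega/\sqrt c$. Because $\tau^2\omega\to\infty$, for $z$ in a fixed disc we have $|\xi\im z|\le c\tau^2\xi^2/2$ on the outer part. That part therefore contributes at most $C/(\tau\Lambda)$. So on each fixed disc
\[
\Lambda|E(z)|\le C\omega^2e^{C\omega|\im z|}.
\]
Cauchy's estimate gives the same bound for $\Lambda|E'|$ with $\omega^3$ in place of $\omega^2$. As $\omega=o(\log\Lambda)$, we also see that $F_1\to\varrho_1$ locally uniformly on $\C$. All claims now follow from \eqref{PQ} and the identity $\varrho_1F_1'-F_1\varrho_1'=\varrho_1E'-E\varrho_1'$. \qed
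\end{proof}

\subsection{The almost linear bound}
We cover the part of the plane where the two graphs nearly coincide by about $H$ discs. We then count the zeros of $g$ by the flux of $\log|g|$ out of this region.

\begin{proof}[of the upper bound in Theorem \ref{sharp}]
Let $H=\omega$.

\emph{Step 1: avoiding the poles.} Let $m_j=\max_{|z|\le L}|\varrho_j|$ and
\[
\chi=1-\psi-\varepsilon_1\log\frac{m_1m_2}{|\varrho_1|\,|\varrho_2\circ T|},\qquad\Omega_0=\{z\in\Omega:\ \chi(z)>0\}.
\]
By \eqref{barrier}, $\chi\le C$ on $\Omega$ and $\chi<0$ on $\partial\Omega$. We fix $\varepsilon_1>0$ so small that $\chi(x_i)\ge\frac12$. There is a fixed $c_1>0$ such that the sets $A_j=\{|z|\le L,\ |\varrho_j|\ge c_1\}$ contain $[-R,R]$ and satisfy $\overline\Omega_0\subset A_1$ and $T(\overline\Omega_0)\subset A_2$. Fix $c_0\in(0,1)$ so that $\varrho_j$ has no zero within $2c_0$ of $A_j$.

\emph{Step 2: polynomial bounds.} Let $\Gamma_1$ be the connected component of $\{z\in A_1:|T|\le H^4\}$ that contains $[-R,R]$. Define $\Gamma_2$ in the same way from $A_2$ and $S$. We claim that, for some $B=H^{C}\ge H$,
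\begin{equation}\label{poly}
|T|,\ |T'|,\ |T''|\le B\quad\text{on }D(x,1/B)\qquad(x\in\Gamma_1),
\end{equation}
and likewise for $S$ and $\Gamma_2$.

By Lemma \ref{growth}, a Taylor polynomial $p$ of degree $n=O(H)$ is within $1$ of $T$ on $D(x,c_0/2)$. The point $x$ lies on a continuum $\Gamma\subset\Gamma_1\cap\overline D(x,c_0/4)$ of diameter at least $c_0/4$. Pommerenke's inequality \cite{pommerenke} states that $\max_\Gamma|p'|\le\frac{en^2}{2\operatorname{cap}\Gamma}\max_\Gamma|p|$ for every continuum $\Gamma$ and every polynomial of degree at most $n$. Here $\operatorname{cap}\Gamma\ge\frac14\operatorname{diam}\Gamma$. Iterating gives $|p^{(l)}(x)|\le2H^4(CH^2)^l$. So $|T|\le CH^4$ on $D(x,H^{-2})$, and Cauchy's estimates give \eqref{poly}.

\emph{Step 3: local scales.} Let $Z_1$ be the set of points within $c_0$ of $A_1$ at which $T'=i2^l$ for an integer $l$ with $1/B\le2^l\le4B$. Since $T'(0)$ is real, $|T'(0)-i2^l|\ge1/B$. Jensen's bound gives $\#Z_1\le CH\log H$. Put
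\[
t_1(x)=\max\big(|T'(x)|,\,1/B\big),\qquad\ell_1(x)=\min\big(c_0,\ \max(B^{-2},\operatorname{dist}(x,Z_1))\big).
\]
There is an absolute constant $C_1\ge2$ such that
\begin{equation}\label{doubling}
|T'|\le C_1t_1(x)\quad\text{on }D(x,\ell_1(x)/2)\qquad(x\in\Gamma_1).
\end{equation}
If $\ell_1(x)=B^{-2}$, this follows from \eqref{poly}. Otherwise choose $l$ with $t_1(x)\le2^l<2t_1(x)$. On $D(x,\ell_1(x))$ the function $T'/(i2^l)$ omits the values $1$ and $2$, and it has modulus at most $1$ at the centre. Schottky's theorem then gives \eqref{doubling}. We define $t_2,\ell_2$ for $S$ in the same way.

Let $\beta=1/(16C_1^4)$. Call a \emph{$j$-cell} a half-open dyadic square that meets $A_j$ and is maximal among those whose diameter is at most $\beta$ times the infimum of $\ell_j$ over the square. A cell of diameter $q$ has $q\ge\beta B^{-2}/2$. Unless $q\ge\beta c_0/2$, it lies within $Cq$ of $Z_j$. So there are $O(\log H)$ sizes and $O(H\log H)$ cells of each size. In all there are $O(H\log^2H)$ cells.

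\emph{Step 4: covering the set where the graphs nearly coincide.} Let
\[
\mathcal F=\big\{x\in\Gamma_1:\ T(x)\in\Gamma_2,\ \ |g(x)|\le B^{-10},\ \ t_1(x)\,t_2(T(x))\le C_1^2\big\}.
\]
For $x\in\mathcal F$ and $y=T(x)$, put
\[
\delta(x)=\frac1{2C_1}\min\Big(\ell_1(x),\ \frac{\ell_2(y)}{t_1(x)}\Big)\ge\frac{B^{-3}}{2C_1}.
\]
By \eqref{doubling}, $T$ maps $D(x,\delta(x))$ into $D(y,\ell_2(y)/2)$. Hence $g$ is holomorphic on this disc, and
\begin{equation}\label{good}
|g'|\le1+C_1^4,\qquad|g|\le C\qquad\text{on }D(x,\delta(x)).
\end{equation}
If the minimum is attained by its first term, then $D(x,\delta(x)/4)$ contains the whole $1$-cell of $x$. Otherwise this disc contains every $x'\in\mathcal F$ whose image $y'=T(x')$ lies in the $2$-cell of $y$, because
\[
|x-x'|\le2B^{-10}+|S(y)-S(y')|\le2B^{-10}+C_1t_2(y)\,\beta\,\ell_2(y)\le2B^{-10}+\delta(x)/8 .
\]
So one disc per cell suffices: $\mathcal F$ is covered by $O(H\log^2H)$ discs $D(x,\delta(x)/4)$ with $x\in\mathcal F$.

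\emph{Step 5: transversal clusters.} The cells cut the two real axes into intervals. The clusters form an increasing chain, so they meet only $O(H\log^2H)$ products of such intervals. If a product contains two clusters, the mean value theorem gives points $\xi,\zeta\in[-R,R]$ in its two factors with $T'(\xi)S'(\zeta)=1$. By \eqref{poly}, $t_1(\xi)t_2(\zeta)=1$. By \eqref{doubling}, every cluster in that product then has $x_i\in\mathcal F$. Hence only $O(H\log^2H)$ of the $x_i$ lie outside $\mathcal F$.

Suppose that a covering disc contains some $x_i$ with $|g'(x_i)|\ge\frac14$. By \eqref{good} and Jensen's bound for $g(z)/(z-x_i)$, that disc contains $O(1)$ zeros of $g$. Altogether, $O(H\log^2H)$ clusters satisfy $|g'(x_i)|\ge\frac14$.

\emph{Step 6: tangential clusters.} Let $\eta=B^{-10}$. Let $U$ be the union of those components of $\{z\in\Omega_0:|g|<\eta\}$ that contain some $x_i$ with $|g'(x_i)|<\frac14$. On $\overline U$ we have $|T|\le L$ and $|S\circ T|<2L$. By connectedness, $\overline U\subset\Gamma_1$ and $T(\overline U)\subset\Gamma_2$. Moreover, $\overline U$ avoids the segments traced by $a_1$, and $T(\overline U)$ avoids those traced by $a_2$. So $\chi$ is harmonic near $\overline U$.

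We claim that $|g'|\le\frac12$ on $\overline U$. For $x\in\overline U$, \eqref{poly} gives $|g''|\le2B^3$ on $D(x,B^{-2})$. If $|g'(x)|>\frac12$, then $|g'|>\frac14$ on $D(x,B^{-4})$, and $|g|>\eta$ on its boundary. A component of $U$ with $x$ in its closure would lie inside this disc, contrary to the choice of $U$. This proves the claim. Thus $|T'|\,|S'\circ T|\le\frac32$ on $\overline U$, and $\overline U\subset\mathcal F$.

The function $g$ is not constant, since $\gamma$ is not affine. After decreasing $\eta$ slightly and subtracting a small constant from $\chi$, we may assume that $\partial U$ is piecewise smooth and contains no zero of $g$, and that $\chi(x_i)\ge\frac14$. Let $h=\log(|g|/\eta)$. The boundary of $U$ consists of a part $\Sigma$ where $h=0$, and a part where $\chi=0$, $h\le0$ and the outer normal derivative satisfies $\partial_n\chi\le0$. Green's formula gives
\[
2\pi\sum_{z\in U:\ g(z)=0}\chi(z)=\int_{\partial U}(\chi\,\partial_nh-h\,\partial_n\chi)\le C\int_\Sigma\partial_nh .
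\]
On $\Sigma$, the measure $\partial_nh\,|dz|$ is the Laplacian of the subharmonic function $\max(h,0)$. By \eqref{good}, this function lies between $0$ and $C\log H$ on each disc $D(x,\delta(x))$. By Jensen's formula, its Laplacian has mass $O(\log H)$ in $D(x,\delta(x)/4)$. Since $\Sigma\subset\mathcal F$, Step 4 gives $\int_\Sigma\partial_nh\le CH\log^3H$.

So $O(H\log^3H)$ clusters satisfy $|g'(x_i)|<\frac14$. Together with Step 5, this gives $M\le C\omega(\log\omega)^3$. \qed
\end{proof}

\end{document}
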